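# Competing for Shareable Arms with Total Regret Independent of the Number of Players

Claude

*Autonomous unpublished manuscript*

## Abstract

When many agents split a few resources of unknown value, each earns little, so a useful learning guarantee has to shrink as the population grows. Existing guarantees grow with it. We study the multi-player bandit of Xu et al. (2023), in which $N$ selfish players share the rewards of $K$ arms for $T$ rounds. We propose Sequentially Tested Migration (STM), a policy that needs no knowledge of $N$, no ranks, no shared randomness and no gap assumption. Under STM every player has regret $\tilde O(\min\{1,K/N\}\sqrt{KT})$, and the hidden factor does not depend on $N$. The regret of the entire population is therefore $\tilde O(K^{3/2}\sqrt T)$, whatever its size. A lower bound for centralized policies shows that the dependence on $N$ and $T$ is optimal up to logarithms of $K$ and $T$. For long horizons and $N\ge\sqrt{KT}$, no coalition of up to $N/\sqrt{KT}$ players can enrich a member or harm an outsider by more than the same per-player bound. Finally, a variant of STM shows that the minimax Nash regret of singleton congestion games with nonincreasing payoffs is $\tilde\Theta(\sqrt{KT})$.

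## 1 Introduction

On a content platform, a very large number of creators divide the audiences of a modest number of topics. A creator knows neither the demand for each topic nor the number of his competitors. He has to learn where to go while everyone else is learning too.

Xu et al. (2023) model this as a multi-player multi-armed bandit (MPMAB) in which players on the same arm split its reward. Their algorithm SMAA has logarithmic regret and is an approximate equilibrium. What distinguishes the model from the classical collision model is that players may outnumber arms, yet the guarantees are weakest in that case. For $N>K$, SMAA needs to know $N$ and needs a distinct rank for every player. Its per-player regret bound also contains a term of order $N^3K\delta_0^{-2}$, where the gap $\delta_0$ is at most $1/(N(N-1))$ on every instance. An average player earns at most $KT/N$, so the bound is informative only when $T\gtrsim N^8$.

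Other approaches leave the same difficulty. Bounds for bandit learning in congestion games grow polynomially in $N$ (Cui et al., 2022; Dadi et al., 2024). Mean-field methods incur an error that does not vanish with time (Yardim et al., 2025). This leaves a basic question: *does competition in a large crowd make learning more expensive?*

In this paper we show that it does not. An anonymous crowd of any size can learn with a total regret that depends only on the arms and the horizon. Our contributions are the following.

- We propose STM and prove that each player's regret is $\tilde O(\min\{1,K/N\}\sqrt{KT})$ on every instance and for every $N$ (Theorem 3.2).
- We prove that in large populations STM withstands arbitrary deviations by a $1/\sqrt{KT}$ fraction of the players (Theorem 3.3).
- We prove that every policy, even a centralized one, has worst-case average regret $\tilde\Omega(\min\{1,K/N\}\sqrt T)$ (Theorem 3.4).
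- We extend STM to arbitrary nonincreasing congestion payoffs, with players who see only their own rewards. Its Nash regret is $\tilde O(\sqrt{KT})$, which is optimal in all parameters up to logarithms (Theorem 3.5).

## 2 Preliminaries

### 2.1 Basic Setting

There are $K\ge2$ arms, $N\ge1$ players and $T\ge4$ rounds. Arm $k$ yields i.i.d. rewards $X_k(t)\in[0,1]$ with mean $\mu_k\ge0$. In round $t$ the players simultaneously choose arms $\pi_j(t)$. The *load* $M_k(t)$ is the number of players on arm $k$. Fresh i.i.d. weights $w_j(t)\in(0,1]$ are then drawn, independently of the rewards, and player $j$ receives

$$R_j(t)=X_{\pi_j(t)}(t)\,\frac{w_j(t)}{\sum_{i:\pi_i(t)=\pi_j(t)}w_i(t)} .$$

His mean reward on arm $k$ is thus $\mu_k/M_k(t)$. He observes only $R_j(t)$ and $X_{\pi_j(t)}(t)$.

The weight distribution is arbitrary, and $\kappa\ge1$ is a constant with $\mathbb E[w_j(t)]\ge1/\kappa$. Exact equal splitting has $\kappa=1$, and uniform weights have $\kappa=2$. Players know $K$, $T$ and $\kappa$, and they agree on the round numbers and arm labels. They run the same policy with private coins. Ties and arbitrarily small means are allowed.

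**Other mathematical notations.** We write

$$u=\min\{1,K/N\},\qquad \ell=\lceil 60\log_2(KT)\rceil,\qquad \mu_{\max}=\max_k\mu_k,\qquad x^+=\max\{x,0\}.$$

The average reward per player and round is at most $u$. Constants in $O(\cdot)$ are absolute.

### 2.2 Evaluation Metrics

**Players' regret.** A player is compared, in every round, with his best reply to the realized actions of the others:

$$\mathrm{Reg}_j(T)=\sum_{t=1}^T r_j(t),\qquad r_j(t)=\Big(\max_k\frac{\mu_k}{M_k(t)+1}-\frac{\mu_{\pi_j(t)}}{M_{\pi_j(t)}(t)}\Big)^+ .$$

This has the same expectation as the regret of Xu et al. (2023).

**Robustness to deviations.** A profile is *$(c,\epsilon)$-robust* if the following holds whenever a coalition of at most $c$ players switches to an arbitrary joint policy. No member's expected total reward rises by more than $\epsilon$, and no outsider's falls by more than $\epsilon$. The coalition may know $N$ and all distributions, pool its observations, and see all past loads and arm rewards.

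This combines the resilience and immunity of Abraham et al. (2006). For $c\ge1$ it implies both notions used by Xu et al.: the profile is an $\epsilon$-Nash equilibrium, and it is $(\beta,(1+\beta)\epsilon)$-stable in the sense of Boursier and Perchet (2020) for every $\beta\ge0$.

## 3 Proposed Methods

Section 3.1 gives the structural fact behind STM, and Section 3.2 describes the policy. Section 3.3 states its guarantees, and Section 3.4 treats general congestion payoffs.

### 3.1 Migration When Rewards Are Known

Let $P_k\le Q_k$ be nonincreasing functions on the positive integers. We regard $P_k(n)$ as the value of the $n$-th seat of arm $k$ to a newcomer, and $Q_k(n)$ as its value to its occupant. With known rewards both would be $\mu_k/n$. Some players are designated *mobile*. For a load vector $M$, put

$$V=\max_kP_k(M_k+1),\qquad U=\min\{Q_k(M_k):\text{a mobile player is on }k\},\tag{1}$$

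with $\min\emptyset=\infty$. When rewards are known, $(V-U)^+$ bounds the regret of every mobile player.

**Lemma 3.1.** *Suppose $y\ge1$ mobile players go from arm $a$ to arm $b$, and $P_b(M_b+y)-Q_a(M_a-y+1)\ge\gamma$ for some real $\gamma$. Then*

$$P_a(M_a-y+1)\le V-\gamma\qquad\text{and}\qquad Q_b(M_b+y)\ge U+\gamma .$$

*Proof.* We have $P_a(M_a-y+1)\le Q_a(M_a-y+1)\le P_b(M_b+1)-\gamma$. Likewise $Q_b(M_b+y)\ge P_b(M_b+y)\ge Q_a(M_a)+\gamma$. ∎

**Remark 3.1.** Taking $\gamma=-g$ shows that an experiment which costs the experimenters at most $g$ widens $V-U$ by at most $2g$. Hence an experiment that hurts the crowd is visible to those running it, and they can stop it early without being told.

Unknown rewards add a difficulty that is specific to large crowds.

**Example 3.1.** Let $\mu=(1,2/N)$. If arm 2 is empty, every player has regret $1/N$, so the total regret is $1$ per round. One player too many on arm 2 costs only $O(1/N)$ in total. Arms that almost never pay must therefore be kept slightly overfull.

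### 3.2 Sequentially Tested Migration (STM)

STM has one parameter $\eta\in[1/T,1/4]$. Put $\Lambda=3\cdot10^5\kappa\ell^4$ and $\psi(x)=\eta x/(\eta+x)$.

#### 3.2.1 Empirical Statistics

A *window* is a block of rounds during which a player stays on one arm. From the averages $\bar X$ and $\bar R$ of his observations in a window, he computes the index

$$I(\alpha)=\bar R\Big(1+\frac{\alpha\eta}{\eta+\bar X}\Big),\qquad\text{which estimates}\qquad g^\alpha_k(n)=\frac{\mu_k+\alpha\psi(\mu_k)}{n}$$

on an arm $k$ with load $n$. In relative terms the bonus is largest on small arms, as Example 3.1 requires.

#### 3.2.2 Algorithm Details

**Initialization phase.** Each player draws a uniformly random *home* arm. Independently, he becomes an *anchor* with probability $\eta$. For $i=0,\dots,K-1$, he pulls arm $\text{home}+i\pmod K$ for a window of $\lceil\Lambda/\eta\rceil$ rounds. He then takes the window with the largest $\bar X$. If $\bar X<\eta$ there, he becomes *idle*. Otherwise he sets

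$$\hat\sigma=\frac{64\ell}{8\ell+\bar X/\bar R},\qquad \hat e_h=\frac{\Lambda\hat\sigma}{\eta2^h}\quad(h\ge0).$$

Anchors and idle players stay at home from then on. All other players are mobile.

**Migration phase.** For each residue $i$, the pairs of distinct arms with $a+b\equiv i\pmod K$ form a matching. Orienting each matching both ways gives $2K$ directed matchings that cover all ordered pairs. The schedule below is fixed in advance and is cut off at round $T$.

> **Algorithm 1: the migration phase of STM**
>
> - Run *epochs* $H=0,1,2,\dots$, each consisting of 52 sweeps. Number the sweeps $s=1,2,\dots$ across epochs.
> - A *sweep* goes through the $2K$ directed matchings. All pairs $(a,b)$ of a matching hold a meeting in parallel.
> - A *meeting* consists of $64\ell$ scans.
> - A *scan* runs one trial at each rate $\rho=2^{-2},2^{-3},\dots,2^{-\ell-2}$.

> **Algorithm 2: a trial of the pair $(a,b)$ at rate $\rho$, in sweep $s$ of epoch $H$**
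>
> Each mobile player with home $a$ *volunteers* with probability $\rho$. Anyone who is not currently a volunteer pulls his home arm. The trial has *stages* $h=0,\dots,H$. Stage $h$ has $48\ell^3+1$ windows of $2^h$ rounds each, in which every volunteer acts as follows.
>
> 1. In the first window he pulls $b$ and sets $\hat P=I\big(2-(s-\tfrac12)/\ell\big)$.
> 2. In each other window he pulls $a$ with probability $1/(16\ell^2)$, and otherwise $b$. He lets $\hat Q$ be the largest value of $I\big(2+(s-\tfrac12)/\ell\big)$ over his windows on $a$, or $\infty$ if there were none.
> 3. He withdraws unless $\hat P-\hat Q\ge-2\hat e_h$ (when $h<H$) or $\hat P-\hat Q\ge3\hat e_H$ (when $h=H$).
> 4. Independently, he withdraws with probability $1/(2\ell)$.
>
> The volunteers who remain after stage $H$ make $b$ their home.

Step 2 lets a volunteer see his home while almost all other volunteers are away. Step 4 ensures that the next stage vacates no seat beyond those just inspected. Together they prevent a stampede. The two multipliers in steps 1 and 2 drift apart with $s$, which absorbs the large relative noise of small arms.

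### 3.3 Theoretical Analysis of STM

#### 3.3.1 Performances

For a sufficiently large absolute constant $C_0$, define

$$\epsilon_\eta=C_0\,u\Big(\frac{\kappa K\ell^{12}}{\eta}+\ell^2\eta T\Big),\qquad \eta^*=\min\Big\{\frac14,\ \ell^5\sqrt{\kappa K/T}\Big\}.$$

**Theorem 3.2.** *For every $N$ and every instance, if all players follow STM, then $\mathbb E[\mathrm{Reg}_j(T)]\le\epsilon_\eta$ for each $j$. With $\eta=\eta^*$,*

$$\mathbb E[\mathrm{Reg}_j(T)]=O\big(u\,\ell^7\sqrt{\kappa KT}\big),\qquad \sum_{j=1}^N\mathbb E[\mathrm{Reg}_j(T)]=O\big(\min\{N,K\}\,\ell^7\sqrt{\kappa KT}\big).$$

**Remark 3.2.** See Appendix A.2 for the proof. Measured in units of the per-player reward scale $u$, each player learns as fast as a lone player facing $K$ arms, up to logarithms. Neither $\ell$ nor $\eta^*$ involves $N$. We have not optimized the constants or the powers of $\ell$, and they are far from practical.

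**Theorem 3.3.** *If $c=\eta N/(2\cdot10^5K\ell^3)\ge1$, then STM is $(c,\epsilon_\eta)$-robust. In particular, if $T\ge16\kappa K\ell^{10}$, $N\ge\sqrt{KT}$ and $\eta=\eta^*$, then STM is*

$$\Big(\frac N{\sqrt{KT}},\ O\Big(\frac KN\,\ell^7\sqrt{\kappa KT}\Big)\Big)\text{-robust}.$$

**Remark 3.3.** See Appendix A.3 for the proof. STM uses no punishments. The stability result of Xu et al. says that harming another player is costly, at a rate that depends on the gap. Theorem 3.3 says that in a large crowd substantial harm cannot be done at any price. For small $N$ we claim only the regret bound.

#### 3.3.2 Regret Lower Bound

**Theorem 3.4.** *Fix any $N$, $K$ and $T$. Consider any policy, even that of a controller who knows $N$, directs all players and sees the past rewards of all arms. On some Bernoulli instance,*

$$\sum_{j=1}^N\mathbb E[\mathrm{Reg}_j(T)]\ge\frac{\min\{N,K\}\sqrt T}{1080\sqrt{\ln(4K)}} .$$

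**Remark 3.4.** See Appendix A.4 for the proof. For fixed $K$, the minimax regret per player is therefore $\tilde\Theta(\sqrt T/N)$, uniformly in $N$. A factor of $\sqrt K$ remains between Theorems 3.2 and 3.4.

### 3.4 STM for General Singleton Congestion Games

Suppose now that a player on arm $k$ with load $n$ receives a reward in $[0,1]$ whose mean, given the past and the current actions, is $f_k(n)$. The functions $f_k$ are unknown and nonincreasing, and need not be smooth. Players observe only their own rewards. This covers equal sharing, zero-reward collisions and shared arms with capacities.

The *Nash regret* is $\sum_t\max_jr_j(t)$, with $f_k(n)$ replacing $\mu_k/n$ in $r_j(t)$. Let $\Delta$ be the difference between the $N$-th and $(N+1)$-th largest of the numbers $f_k(n)$, $k\le K$, $n\le N$.

Assume that players know some $\bar N\ge N$, and use $\ell=\lceil60\log_2(KT\bar N)\rceil$. Run only the migration phase, from arbitrary homes and with every player mobile. Use $I(\alpha)=\bar R$ and $\hat e_h=\sqrt{\ell/2^h}$.

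**Theorem 3.5.** *This policy has expected Nash regret $O(\ell^3\sqrt{KT})$. If $\Delta>0$, its expected Nash regret is also $O(K\ell^7/\Delta)$, and the expected number of rounds in which play is not a pure Nash equilibrium is $O(K\ell^7/\Delta^2)$.*

*Conversely, for every $N\ge1$, $K\ge3$ and $T\ge K^3$, every policy has expected Nash regret at least $\sqrt{KT}/64$ on some such game, even if players pool their observations.*

See Appendix A.5 for the proof.

## 4 Related Works

**Multi-player bandits.** Most of this literature concerns cooperative players with $N\le K$ and destructive collisions (Rosenski et al., 2016; Bubeck et al., 2021; Gan, 2026). Boursier and Perchet (2020) introduced robustness to selfish players. Our model and regret are those of Xu et al. (2023). For fixed $N$ with known ranks, their bound is logarithmic in $T$ with an explicit constant, which we do not match. Xu et al. (2024) allow heterogeneous weights and prove instance-dependent bounds.

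**Bandit learning in congestion games.** Specialized to singleton strategies, the bounds of Cui et al. (2022) give Nash regret $\tilde O(K\sqrt{NT})$ with a central controller, and a leading term $\tilde O(N^2K^{3/2}T^{5/6})$ without one. Dadi et al. (2024) obtain no-regret dynamics that converge in time polynomial in $N$. These works allow general strategy sets, which we do not.

**Large populations.** Kash et al. (2011) show that stage learning needs no more time as $N$ grows, in large anonymous games where approximate best replies converge. For monotone Lipschitz payoffs with bandit feedback, Yardim et al. (2025) obtain exploitability $\tilde O(N^{3/4}T^{-1/2}+N^{-1/4})$. For fixed $K$, this exceeds a player's whole reward $K/N$ in the sharing model.

With noiseless observations, logarithmic or better dependence on $N$ is known. Berenbrink et al. (2007) prove it for identical machines, Ackermann et al. (2009) for approximate equilibria under imitation, and Fearnley et al. (2015) for centralized payoff queries. In those models, inspecting another resource causes no regret. We know of no earlier bound on total regret with shareable arms that is sublinear in $T$ and uniform in $N$.

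**Techniques.** Experimenting and keeping improvements is the trial-and-error idea of Young (2009). Scanning geometric participation rates comes from radio broadcasting (Bar-Yehuda et al., 1992), and early stopping from action elimination (Even-Dar et al., 2006). The lower bound in Theorem 3.5 adapts the classical bandit argument (Auer et al., 2002).

## 5 Conclusion

Anonymous players can learn to share $K$ arms with total regret $\tilde O(K^{3/2}\sqrt T)$, however many of them there are. In large populations the same policy resists deviations by coalitions. Two questions remain open. One is the exact dependence of the total regret on $K$. The other is whether an anonymous policy can achieve the incentive bound of Theorem 3.3 against a single deviator for every $N$.

## A Omitted Proofs

### A.1 Basic Notations and Lemmas

Since $N$ is unbounded, some players will make wrong estimates, and a union bound over players is not available. We therefore couple the real run with a *shadow run* in which nobody errs or deviates.

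Fix a coalition $\mathcal C$, possibly empty, with $|\mathcal C|\le\eta N/(2\cdot10^5K\ell^3)$, and fix its joint policy. Put

$$\delta=2^{-\ell},\qquad \sigma=\frac{16\ell}{8\ell+N/K},\qquad e_h=\frac{\Lambda\sigma}{\eta2^h},\qquad d=\frac{\eta}{5760\,\ell^2\sigma}.$$

Then $\min\{1,8\ell K/N\}\le\sigma\le16\ell u$ and $|\mathcal C|\le d/2\le N/2$.

At most $\log_2T+1$ epochs begin. Hence there are at most $\ell$ sweeps, and each trial has at most $\ell$ stages. Epoch $H$ contains $W2^h$ rounds of stage $h$ for each $h\le H$, where

$$W=52\cdot2K\cdot64\ell(\ell+1)(48\ell^3+1)=O(K\ell^5).$$

Define $P^s_k=g_k^{2-s/\ell}$ and $Q^s_k=g_k^{2+s/\ell}$. For $1\le s\le\ell$,

$$g_k^1\le P_k^s\le P_k^{s-1}\le Q_k^{s-1}\le Q_k^s\le g_k^3 .$$

Let $\phi(x)=x$ for $x\le16\ell^2$, and $\phi(x)=\lfloor x-x/(4\ell)\rfloor$ otherwise. Let $m_k$ be the current number of players with home $k$. In a trial of $(a,b)$, let $x_h$ be the number of volunteers entering stage $h$, and let $x_{H+1}$ be the number who move.

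**Valid estimates.** A player's initialization is *valid* if he sets $\hat\sigma\in[\sigma,16\sigma]$, or if he becomes idle and $\mu_{\max}<2\eta$. In the first case $e_h\le\hat e_h\le16e_h$. A volunteer's pair $(\hat P,\hat Q)$ in stage $h$ of sweep $s$ is *valid* if

$$\begin{aligned}
P_b^s(m_b+x_h)-e_h&\le\hat P\le P_b^{s-1}(m_b+x_h)+e_h,\\
Q_a^{s-1}(m_a-\phi(x_h)+1)-e_h&\le\hat Q\le Q_a^s(m_a-x_h+1)+e_h .
\end{aligned}\tag{2}$$

Both intervals are nonempty.

**Backlog.** During a meeting of $(a,b)$ in epoch $H$, let $n_a$ be the number of mobile players with home $a$. The *backlog* $\omega$ is the number of $x\in\{1,\dots,n_a\}$ with

$$P_b^s(m_b+x)-Q_a^s(m_a-x+1)\ge50e_H .\tag{3}$$

By monotonicity, these $x$ are $1,\dots,\omega$. Moving $y$ players from $a$ to $b$ changes $\omega$ to $(\omega-y)^+$.

**The shadow run.** Every player has a shadow who runs STM with the same coins. Shadows of coalition members get fresh coins. All coins are tossed whether or not they are used. We maintain a set $F$ of *detached* players, initially $\mathcal C$, by two rules.

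1. When shadow $j$ needs an initialization outcome or a pair $(\hat P,\hat Q)$, he copies that of the real player, provided $j\notin F$ and the value is valid for the shadow population. Otherwise $j$ is put in $F$, and the shadow uses $\hat\sigma=\sigma$ or the left endpoints in (2), respectively.
2. At the end of each meeting, $\omega$ further mobile shadows are moved from $a$ to $b$ and put in $F$.

Thus all shadow estimates are valid, and every meeting ends with zero backlog. Players outside $F$ act exactly as their shadows do, so real and shadow loads differ by at most $|F|$. From here to the end of Appendix A.3, $m_k$, $x_h$, $\omega$ and $M_k(t)$ refer to the shadow run, and $M'_k(t)$ is the real load.

Let $m_k^0$ be the initial home loads, and let $A_k$ count the shadow anchors with home $k$. The run is *good* up to a given time if the following conditions have held so far.

- **(G1)** For all $k$, we have $\frac1{m_k^0+1}\le\sigma$, $\frac\eta{A_k+1}\le\sigma$ and $\frac{8\ell+m_k^0}{8\ell+N/K}\in[\frac12,2]$. Also $\sum_kA_k\le\max\{2\eta N,6\ell\}$.
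- **(G2)** In every trial, $x_0\le\max\{m_a/2,6\ell\}$ and $x_{h+1}\le\phi(x_h)$ for all $h$.
- **(G3)** $|F|\le d$.

Write $V^s(M)$ and $U^s(M)$ for the quantities in (1) computed from $P^s$ and $Q^s$.

**Lemma A.1.** *Consider sweep $s$ of epoch $H$, and let $V$ and $U$ be the values of $V^{s-1}(m)$ and $U^{s-1}(m)$ at its start. While the run is good, $V^{s-1}(m)\le V$ and $U^{s-1}(m)\ge U$ throughout the sweep. If it is still good at the end of the sweep, then*

$$V^s(m)-U^s(m)\le\max\{V-U-e_H,\ 52e_H\}.$$

*Proof.* Suppose a trial moves $y\ge1$ players. A mover has $\hat P-\hat Q\ge3e_H$, and $y\le\phi(x_H)\le x_H$ by (G2). So (2) gives

$$P_b^{s-1}(m_b+y)-Q_a^{s-1}(m_a-y+1)\ge e_H .$$

By (3), the same holds for moves made under rule 2. By Lemma 3.1 and induction over the moves, the first vacant seat of $a$ now has $P^{s-1}$-value at most $V-e_H$, and the last occupied seat of $b$ has $Q^{s-1}$-value at least $U+e_H$. The first vacant seat of $b$ can only lose value, and the last occupied seat of $a$ can only gain value. This proves the first claim. It also gives $V^s(m)\le V$ and $U^s(m)\ge U$.

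Call arm $k$ *high* if $P_k^s(m_k+1)>V-e_H$. Call it *low* if it is the home of a mobile player and $Q_k^s(m_k)<U+e_H$. The preceding paragraph shows that no move creates a new high or low arm.

If the sweep ends with no high arm or with no low arm, the final gap is at most $V-U-e_H$. Otherwise, let $b$ be high and $a$ be low at the end, and hence throughout the sweep. If $a=b$, then $V-e_H<P_a^s(m_a+1)\le Q_a^s(m_a)<U+e_H$. If $a\ne b$, their meeting ended with zero backlog, and at that moment

$$(V-e_H)-(U+e_H)<P_b^s(m_b+1)-Q_a^s(m_a)<50e_H .$$

In both cases $V-U<52e_H$. ∎

**Lemma A.2.** *Suppose the run is good at the start of a stage $h$ in sweep $s$. For a round $t$ of this stage, put $V_t=V^{s-1}(M(t))$ and $U_t=U^{s-1}(M(t))$. Then*

$$V_t-U_t\le240e_h,\qquad V_t\le7\ell\sigma\min\{2,3\mu_{\max}\}.\tag{4}$$

*Moreover, for every arm $k$ and every positive $n\in\{M_k(t),M_k(t)+1\}$,*

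$$(\mu_k+\eta)/n\le30\ell\sigma .\tag{5}$$

*Under (G1), inequality (5) also holds during initialization.*

*Proof.* Since $\psi(\mu)\le\min\{\mu,\eta\}$, (G1) gives $V^0(m^0)\le\sigma\min\{2,3\mu_{\max}\}$. By Lemma A.1, this bound persists for the home loads. By (G2), $M_k(t)+1\ge(m_k+1)/(7\ell)$. As $P_k^{s-1}(n)$ is proportional to $1/n$, the second bound in (4) follows.

Anchors stay at home, so $\eta/(M_k(t)+1)\le\sigma$. Hence $(\mu_k+\eta)/(M_k(t)+1)\le15\ell\sigma$, which gives (5). During initialization the loads are a rotation of $m^0$, so (5) follows directly from (G1).

It remains to bound $V_t-U_t$. The initial gap is at most $e_0$, and $e_{H-1}\le2e_H$. By Lemma A.1 and induction, the home loads have gap at most $104e_H$ throughout epoch $H$, and at most $52e_H$ after its 52 sweeps.

For $h=0$ we simply use $V_t\le e_0$ and $U_t\ge0$. For $h\ge1$, suppose $y\ge1$ volunteers from $a$ are on $b$ in round $t$. Each passed stage $h-1$, so had $\hat P-\hat Q\ge-32e_{h-1}$. Also $y\le\phi(x_{h-1})$. By (2), Lemma 3.1 applies to $P^{s-1},Q^{s-1}$ with $\gamma=-34e_{h-1}$. The pairs of a matching are disjoint, so

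$$V_t-U_t\le104e_H+68e_{h-1}\le240e_h .\qquad∎$$

**Lemma A.3.** *In each meeting, the expected number of shadows moved under rule 2 is at most $2\delta N$.*

*Proof.* Consider a scan that starts with backlog $\omega\ge\delta N$ and with $n$ mobile players at $a$. As $\delta\le\omega/n\le1$, the scan contains a rate with $\omega/8<\rho n\le\omega/4$. Let $\omega'$ and $n'$ be the corresponding values when that trial begins. If $\omega'\le\omega/2$, the backlog has already fallen by half. Otherwise $n'=n-(\omega-\omega')\ge n/2$ and $\rho n'<\omega'/2$.

In the second case, fix one of the $n'$ players. Consider the event that he volunteers, that none of his step 4 coins tells him to withdraw, and that fewer than $\omega'$ others volunteer. By independence and Markov's inequality, its probability is at least

$$\rho\Big(1-\frac1{2\ell}\Big)^{\ell}\cdot\frac12\ge\frac\rho4 .$$

On this event $x_h\le\omega'$ in every stage, so (2) and (3) give $\hat P-\hat Q\ge50e_H-2e_h$. This is at least $-2\hat e_h$ for $h<H$ and at least $3\hat e_H$ for $h=H$, so the player moves. At most $\omega'$ players move on this event, so each mover lowers the backlog by one. The expected decrease is therefore at least $n'\rho/4\ge\omega/64$.

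The backlog never increases. Hence each scan multiplies the expectation of $\omega\,\mathbb I[\omega\ge\delta N]$ by at most $63/64$. After $64\ell$ scans, $\mathbb E[\omega]\le e^{-\ell}N+\delta N\le2\delta N$. ∎

Next we show that detached players barely affect payoffs. Put $\lambda=1/(48\ell)$. If $n$ satisfies (5) and $|n'-n|\le2d$, then $4d/n\le\lambda\eta/(\mu_k+\eta)\le1$. Therefore

$$\Big|\frac n{n'}-1\Big|\le\frac{\lambda\eta}{\mu_k+\eta},\qquad \Big|\frac{\mu_k}{n'}-\frac{\mu_k}n\Big|\le\frac{\lambda\psi(\mu_k)}n .\tag{6}$$

**Lemma A.4.** *Condition on the history and the coins up to the start of a window of length $L\le T$, and suppose the run is good so far. Let a player outside $F$ spend the window on an arm with mean $\mu$ and shadow load $n$. With probability at least $1-5L\delta$, both $|\bar X-\mu|$ and $|n\bar R-\mu|$ are at most*

$$D=\frac{\psi(\mu)}{24\ell}+\frac{800\kappa\ell^3(\mu+\eta)}{\eta L}.$$

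*Proof.* Let $n_t$ be the real load and $R_t$ the player's reward in round $t$. The set $F$ does not change within a window, so $|n_t-n|\le d$. Given the past and the current actions, $n_tR_t$ has mean $\mu$.

Put $B=8\kappa\ell$. The event $n_tR_t>B$ requires that $n_t>B$ and that the weights on the arm sum to less than $n_t/(2\kappa)$. By Lemma B.1, it has probability at most $e^{-n_t/(8\kappa)}\le e^{-\ell}$. Truncating $n_tR_t$ at $B$ therefore changes its conditional mean by at most

$$\sup_{x\ge B}xe^{-x/(8\kappa)}=Be^{-\ell}\le B\ell/L .$$

The truncated variable has conditional variance at most $B\mu$. Apply Lemma B.2 to the truncated variables and to the arm rewards. Except with probability $(L+4)e^{-\ell}\le5L\delta$, both $\bar X$ and the average of $n_tR_t$ are within

$$D_0=\sqrt{2B\mu\ell/L}+2B\ell/L$$

of $\mu$. By (6), it follows that $|n\bar R-\mu|\le2D_0+\lambda\psi(\mu)$.

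Finally, $\mu=\psi(\mu)(\mu+\eta)/\eta$, so the AM–GM inequality gives

$$\sqrt{8B\mu\ell/L}\le\lambda\psi(\mu)+\frac{2B\ell(\mu+\eta)}{\lambda\eta L}.$$

Since $2/\lambda+4\le100\ell$, we obtain $2D_0+\lambda\psi(\mu)\le D$. ∎

**Lemma A.5.** *The run is good through round $T$ with probability $1-O((KT)^{-50})$. The complementary event contributes $O(u)$ to the expected regret of any player, and to the expected sum of mean rewards of any coalition member.*

*Proof.* **(1) Conditions (G1) and (G2).** The bound on $A_k$ is automatic when $\eta N/K<8\ell$, because then $\eta\le\sigma$. Otherwise it follows from $A_k\ge\eta N/(2K)$. The lower bounds on $m_k^0$ are treated in the same way, with $1$ in place of $\eta$. The upper bound follows from $m_k^0\le\max\{2N/K,6\ell\}$.

In (G2), $x_0$ has mean at most $m_a/4$. The condition on $x_{h+1}$ is automatic when $x_h\le16\ell^2$. Otherwise it holds if at least $x_h/(4\ell)$ of the step 4 coins say to withdraw, and the mean of this count is $x_h/(2\ell)>8\ell$.

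By Lemma B.1, each requirement fails with probability at most $e^{-\ell}$. The total failure probability is $O(KT\delta)$.

**(2) Initialization.** Suppose the conclusion of Lemma A.4 holds in all $K$ windows of a player. His shadow load $n$ equals his initial home load in each of them, and $D\le(\mu+\eta)/100$. An arm with $\mu\ge2\eta$ then gives $\bar X\ge\eta$, so he can be idle only if $\mu_{\max}<2\eta$. In a window with $\bar X\ge\eta$ we have $D\le2\bar X/99$, and so $\bar X/\bar R\in[n/2,2n]$. With (G1), this gives $\hat\sigma\in[\sigma,16\sigma]$.

**(3) Stages.** Consider a stage that begins while the run is good, and a volunteer outside $F$. In any window,

$$nI(\alpha)=\bar X+\alpha\psi(\bar X)+(n\bar R-\bar X)\Big(1+\frac{\alpha\eta}{\eta+\bar X}\Big).$$

The function $\psi$ is 1-Lipschitz, and $1\le\alpha\le3$. So the conclusion of Lemma A.4, together with (5), gives

$$|I(\alpha)-g_k^\alpha(n)|\le\frac{12D}n\le\frac{\psi(\mu_k)}{2\ell n}+e_h .$$

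This yields both bounds on $\hat P$ in (2). It also yields the upper bound on $\hat Q$, because the shadow load is at least $m_a-x_h+1$ whenever the volunteer is on $a$.

The lower bound on $\hat Q$ follows if, in some window, he is on $a$ with at most $x_h-\phi(x_h)$ other shadow volunteers. Given that he is on $a$, this has probability at least $1/e$ when $x_h\le16\ell^2$. When $x_h>16\ell^2$, it has probability at least $1-1/(4\ell)$ by Markov's inequality. Each of the $48\ell^3$ windows thus succeeds independently with probability at least $1/(48\ell^2)$. All of them fail with probability at most $e^{-\ell}$.

**(4) Condition (G3).** Count the detachments under rule 2, together with those under rule 1 in an initialization or stage that began while the run was good. There are at most $KT/2$ meetings. By parts (2) and (3) and Lemma A.3, the expected count is at most

$$6T\delta N+KT\delta N\le4KT\delta N .$$

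If (G3) is the first condition to fail, the count exceeds $d-|\mathcal C|\ge d/2$. Since $N/d=O(KT\ell^3)$, Markov's inequality bounds the probability of this by $O(K^2T^2\ell^3\delta)$. As $\delta\le(KT)^{-60}$, the first claim follows.

**(5) The bad event.** Let $A'_k$ count the real anchors outside $\mathcal C$ with home $k$, and let $Z=\max_k1/(A'_k+1)$. In every round, $Z$ bounds each player's regret and each coalition member's mean reward. By Lemma B.3,

$$\mathbb E[Z^2]\le\min\Big\{1,\frac{8K^3}{\eta^2N^2}\Big\}\le8KT^2u^2 .$$

The Cauchy–Schwarz inequality now gives $\mathbb E\big[TZ\,\mathbb I[\text{not good}]\big]=O(u)$. ∎

### A.2 Proof of Theorem 3.2

Take $\mathcal C=\emptyset$ and consider a good run. By (G1) and (6), initialization costs each player at most $2\sigma K\lceil\Lambda/\eta\rceil$.

Consider a later round, in stage $h$. By (6), every arm satisfies $\mu_k/(M'_k+1)\le g_k^1(M_k+1)\le V_t$. Hence, by (4),

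$$r_j(t)\le V_t\le7\ell\sigma\min\{2,3\mu_{\max}\}\qquad\text{for every }j.\tag{7}$$

If $\mu_{\max}<2\eta$, this is at most $42\ell\sigma\eta$.

If $\mu_{\max}\ge2\eta$, no shadow is idle. By (6), a mobile player $j\notin F$ on arm $a$ has mean reward

$$\frac{\mu_a}{M'_a}\ge\frac{\mu_a-\psi(\mu_a)}{M_a}\ge g_a^3(M_a)-\frac{4\eta}{M_a}\ge U_t-\frac{4\eta}{M_a}.$$

So $r_j(t)\le240e_h+4\eta/M_a$. The terms $1/M_a$ sum to at most $\min\{N,K\}=Nu$ over these players. Applying (7) to anchors and detached players, we get

$$\sum_jr_j(t)\le240Ne_h+4\eta Nu+14\ell\sigma\Big(\sum_kA_k+d\Big).$$

Here $\mathbb E[\sum_kA_k]=\eta N$ and $14\ell\sigma d\le\eta\le\eta Nu$.

Let $h(t)$ be the stage of round $t$. There are at most $\ell^2$ pairs $(H,h)$, so

$$\sum_te_{h(t)}\le\ell^2W\Lambda\sigma/\eta=O(u\kappa K\ell^{12}/\eta).\tag{8}$$

Together with Lemma A.5, these estimates give $\sum_j\mathbb E[\mathrm{Reg}_j(T)]\le N\epsilon_\eta$. The players are exchangeable, so each has expected regret at most $\epsilon_\eta$.

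If $\eta^*=\ell^5\sqrt{\kappa K/T}$, substituting it gives the second claim. Otherwise $\sqrt T<4\ell^5\sqrt{\kappa K}$. Every round of a good run costs a player $O(\ell^2u)$ by (7) and the bound for initialization. His expected regret is then $O(\ell^2uT)=O(u\ell^7\sqrt{\kappa KT})$. ∎

### A.3 Proof of Theorem 3.3

Put $S=\sum_k\mu_k$. The hypothesis $c\ge1$ gives $d\ge2$, $u=K/N$ and $\eta N/K\ge8\ell$.

Except with probability $Ke^{-\eta N/(2K)}\le K\delta$, every arm is the home of an anchor outside $\mathcal C$. In that case every arm is pulled in every round. The expected total reward of all players therefore lies in $[ST-1,ST]$. When nobody deviates, symmetry shows that each player receives between $(ST-1)/N$ and $ST/N$.

Now consider a coalition member on arm $k$ in a good run. Since $|M'_k-(M_k+1)|\le2d$, (6) bounds his mean reward by $g_k^1(M_k+1)$. This is at most $2\sigma$ during initialization, and at most $V_t$ afterwards.

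If $\mu_{\max}<2\eta$, then $V_t\le42\ell\sigma\eta$. Otherwise, by (G1), at least $(1-2\eta)N$ shadows are mobile. Each arm that holds one satisfies $U_tM_k\le\mu_k+3\eta$. Summing over these arms gives

$$U_t\le\frac{S+3\eta K}{(1-2\eta)N}\le\frac SN+10\eta u,\qquad\text{so}\qquad V_t\le\frac SN+10\eta u+240e_{h(t)} .$$

By (8) and Lemma A.5, every member's expected total reward is at most $ST/N+\epsilon'$, where $\epsilon'=O(u\kappa K\ell^{12}/\eta+u\ell^2\eta T)$. His gain is at most $\epsilon'+1/N$.

The outsiders are exchangeable, because the coalition's information does not depend on their labels. Each of them therefore receives at least

$$\frac{ST-1-|\mathcal C|(ST/N+\epsilon')}{N-|\mathcal C|}\ge\frac{ST}N-\epsilon'-\frac2N .$$

This proves $(c,\epsilon_\eta)$-robustness.

Finally, suppose $T\ge16\kappa K\ell^{10}$. Then $\eta^*=\ell^5\sqrt{\kappa K/T}$. Since $\ell\ge120$, we also have $T>2^{60}$ and hence $\ell\ge3600$. Therefore $c\ge\ell^2N/(2\cdot10^5\sqrt{KT})\ge N/\sqrt{KT}$. ∎

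### A.4 Proof of Theorem 3.4

Let $J=\min\{N,\lfloor K/2\rfloor\}\ge\min\{N,K\}/3$. Choose positive integers $n_1,\dots,n_{2J}$ that sum to $N+J$ and differ by at most one. With $z=1/(2\max_kn_k)$, we have $zn_k\in[\frac14,\frac12]$. Let $\theta=(100T\ln(4K))^{-1/2}$, and draw independent uniform signs $\xi_k$. Use independent Bernoulli arms with $\mu_k=zn_k(1+\theta\xi_k)$ for $k\le2J$, and $\mu_k=0$ otherwise.

**(1) The signs remain uncertain.** Fix a round, and consider the log-likelihood ratio for $\xi_k$ given all past rewards of arm $k$. Under either sign, it is a sum of at most $T$ independent terms. Each has absolute value at most $3\theta$. By the $\chi^2$ bound on relative entropy, each has mean at most $5\theta^2$ in absolute value.

By Hoeffding's inequality, the sum deviates from its mean by more than $1/2$ with probability at most $2e^{-1/(72T\theta^2)}\le1/(2K)$. Since $1/2+5T\theta^2<\ln2$, with probability at least $1/2$ every sign has posterior probability in $[\frac13,\frac23]$. The signs are conditionally independent given the past and the chosen loads $M$.

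**(2) Uncertainty forces regret.** The total regret of the round is

$$\sum_a(M_aV-\mu_a)^+,\qquad V=\max_b\frac{\mu_b}{M_b+1}.$$

Let $y_0$ count the players on arms of mean zero, and put $y_k=M_k-n_k+1$ for $1\le k\le2J$. Then $y_0+\sum_{k=1}^{2J}y_k=J$, so some $b\in\{1,\dots,2J\}$ has $y_b\le0$.

If $\xi_b=1$, then $V\ge v:=z(1+\theta)$, and the arms of mean zero contribute at least $vy_0$. If in addition $\xi_a=-1$ for some $a\ne b$, then arm $a$ contributes at least $G(y_a)$, where

$$G(y)=\big((y-1)v+\theta/2\big)^+ .$$

Put $\tau=G(1)-G(0)\in[0,v]$. By convexity, $G(y)\ge G(0)+\tau y$ for every integer $y$. On the event in part (1), the conditional expected regret is therefore at least

$$\frac19\Big(vy_0+\sum_{1\le a\le2J,\ a\ne b}G(y_a)\Big)\ge\frac{(2J-1)G(0)+\tau J}9\ge\frac{JG(1)}9=\frac{J\theta}{18}.$$

Summing over rounds gives at least $TJ\theta/36$ on average over the signs, and hence for some choice of signs. ∎

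### A.5 Proof of Theorem 3.5

**(1) Upper bounds.** Build the shadow run with $\mathcal C=\emptyset$, $P_k^s=Q_k^s=f_k$, $f_k(N+1)=0$ and $e_h=\sqrt{\ell/2^h}$. Call the run good while (G2) holds and $F=\emptyset$.

Lemma A.1, Lemma A.3 and the first bound in (4) still hold. Besides (G2) and validity, their proofs use only that the functions $P^s,Q^s$ are nonnegative, nonincreasing and ordered, that $e_h\le e_{h-1}\le2e_h$, and that $V_t\le e_0$.

By the Azuma–Hoeffding inequality, a window average in a good run is within $e_h$ of its mean except with probability $2e^{-2\ell}$. As in Lemma A.5, the expected number of detachments until the run stops being good is at most $4KT\delta N$. Now $\delta\le(KTN)^{-60}$, so the run is good with probability $1-O(1/T)$. In a good run the real and shadow loads coincide, and $\max_jr_j(t)\le(V_t-U_t)^+\le240e_{h(t)}$.

Let $H^*$ be the last epoch that begins. If $H^*=0$, then $T\le W$ and the Nash regret is at most $\sqrt{WT}$. Otherwise $W2^{H^*-1}\le T$, and the Nash regret is at most

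$$240\sum_{H\le H^*}\sum_{h\le H}W\sqrt{\ell2^h}=O\big(\sqrt{W\ell T}\big)=O\big(\ell^3\sqrt{KT}\big).$$

If $\Delta>0$, the $N$ best seats define an equilibrium load vector. Any other load vector leaves one of these seats vacant and fills a seat outside them, so it has $V_t-U_t\ge\Delta$. Play is therefore in equilibrium except in stages with $2^h\le240^2\ell/\Delta^2$. In each epoch, these stages contain $O(W\ell/\Delta^2)$ rounds and contribute $O(W\ell/\Delta)$ Nash regret. There are at most $\ell$ epochs.

**(2) Lower bound.** Let arm 1 pay each of its players $1$ if its load is at most $N-1$, and $0$ otherwise. Let arm $k\ge2$ pay a Bernoulli reward of mean $\mu_k\in[\frac12,\frac34]$ to a lone player, and $0$ at higher loads. A round then has Nash regret at least $1/4$ unless exactly one player is off arm 1.

Put $\theta=\sqrt{K/T}/16\le1/(16K)$. In instance $0$, let $\mu_2=\frac12+\theta$ and $\mu_k=\frac12$ for $k\ge3$. For $k\ge3$, instance $k$ differs only in that $\mu_k=\frac12+2\theta$. Let $T_k$ count the rounds in which arm $k$ has load one.

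In instance $0$ the Nash regret is at least $\theta\sum_{k\ge3}T_k$, since a round that samples several arms costs at least $1/4\ge K\theta$. If its expectation is at least $\theta T/4=\sqrt{KT}/64$, we are done. Otherwise some $k\ge3$ has

$$\mathbb E_0[T_k]\le\frac T{4(K-2)}\le\frac{3T}{4K}\le\frac T4 .$$

The relative entropy between the pooled histories in instances $0$ and $k$ is then at most $16\theta^2\,\mathbb E_0[T_k]\le3/64$. By Pinsker's inequality their total variation distance is below $1/4$, so $\mathbb E_k[T_k]\le T/2$. In instance $k$, every round not counted by $T_k$ costs at least $\theta$. The expected Nash regret there is at least $\theta T/2$. ∎

## B Auxiliary Lemmas

**Lemma B.1 (Chernoff bounds).** *Let $Y$ be a sum of independent $[0,1]$-valued variables, with $\mathbb E[Y]=m$. Then $\mathbb P[Y\le m/2]\le e^{-m/8}$, and $\mathbb P[Y\ge x]\le e^{-x/6}$ for $x\ge2m$.*

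**Lemma B.2 (Freedman, 1975).** *Let $Y$ be a sum of $L$ martingale differences, each bounded by $B$ in absolute value and with conditional variance at most $v$. For every $x>0$,*

$$\mathbb P\big[|Y|>\sqrt{2Lvx}+Bx\big]\le2e^{-x}.$$

**Lemma B.3.** *If $Y\sim\mathrm{Bin}(n,p)$, then $\mathbb E[(Y+1)^{-2}]\le2/(np)^2$.*

*Proof.* We have $(Y+1)^{-2}\le2/((Y+1)(Y+2))$. The identity $\binom ny\frac1{(y+1)(y+2)}=\binom{n+2}{y+2}\frac1{(n+1)(n+2)}$ bounds the expectation of the right side by $2/((n+1)(n+2)p^2)$. ∎
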